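\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\qed}{\hfill$\square$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Rate-Optimal Black-box Attacks on\\ Online Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To judge whether multi-agent reinforcement learning (MARL) can be deployed safely, one needs to know how cheaply an uninformed attacker can redirect it. We consider an attacker who can alter actions and rewards in an unknown Markov game, and who must learn its own preferred policy while teaching it to the agents. Liu and Lai obtained attack loss and attack cost $\tO(K^{2/3})$ over $K$ episodes against V-learning. We reduce both to $\tO(\sqrt K)$, and show that neither exponent can be lowered. The same attack has this rate against all agents with $\tO(\sqrt K)$ interval regret. We then consider agents about which only a best-in-hindsight regret bound $\tO(\sqrt K)$ is known. A second attack has loss and cost $\tO(K^{2/3-1/(18d+6)})$ against all such agents, where $d$ is the number of step-state-action triples. We prove that this exponent is exact for one-step, one-state problems with one agent and at least three actions.
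\end{abstract}

\section{Introduction}
Multi-agent reinforcement learning (MARL) is a standard framework for systems in which several learners share an environment. The learners act on feedback that a third party may be able to corrupt. The amount of corruption needed to control what they learn is therefore a basic measure of their security.

Liu and Lai~\cite{LL23} studied this question for episodic Markov games (MGs). Their attacker intercepts the actions and the rewards. In the gray-box setting, where its target policy is given, their mixed attack has loss and cost proportional to the agents' regret, typically $\tO(\sqrt K)$ over $K$ episodes. In the black-box setting, the attacker must discover its target from its own reward samples. Their result for this setting~\cite[Theorem~9]{LL23} uses an attack that first explores and then commits. Against V-learning~\cite{JLWY21}, it gives loss and cost $\tO(K^{2/3})$, and an output policy that is $\tO(K^{-1/3})$-optimal for the attacker. We know of no better bound for this problem.

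The natural way to improve the rate is to keep revising the target. The obstacle is that the agents remember earlier targets. An agent that has followed one target has done much better than it would have done with the next one. It can use this surplus to resist the next target without violating its regret bound. In this paper we show that the obstacle is real for general no-regret agents, that V-learning does not present it, and that the exponent $2/3$ can be improved in both cases.

\subsection{Contributions}
1) We propose the \emph{tracking mixed attack}, which uses no information about the environment or the agents' algorithm. Our main result, Theorem~\ref{thm:main}, shows that its loss and cost against V-learning are $\tO(\sqrt K)$, and that the output policy is $\tO(K^{-1/2})$-optimal for the attacker. The key step is to show that the bandit subroutine of V-learning, without any modification, tracks a changing best action. The attack also works against all agents with small interval regret (Theorem~\ref{thm:interval}).

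2) We show that these loss and cost bounds are optimal in $K$ up to logarithms. Every black-box attack has worst-case loss $\Omega(\sqrt K)$, and every successful attack on V-learning has worst-case cost $\Omega(\sqrt K)$ (Theorem~\ref{thm:sqrt}).

3) We propose the \emph{graded mixed attack} for arbitrary agents with best-in-hindsight regret $\cR\le K^{2/3}$. Its loss and cost are $\tO((\cR K^{2d})^{1/(3d+1)})$, where $d$ is the number of step-state-action triples (Theorem~\ref{thm:graded}).

4) We prove a matching lower bound for one-step, one-state, one-agent games with $d\ge3$ actions (Theorem~\ref{thm:lower}). In particular, a best-in-hindsight regret guarantee alone cannot yield the rate $\sqrt K$.

\begin{table}[ht]
\centering
\caption{Attack loss plus attack cost in the black-box setting, up to logarithms}
\begin{tabular}{llll}
\toprule
Agents & Liu and Lai~\cite{LL23} & This paper & Lower bound\\
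\midrule
V-learning & $K^{2/3}$ & $K^{1/2}$ & $K^{1/2}$\\
Interval regret $\sqrt K$ & -- & $K^{1/2}$ & $K^{1/2}$\\
Best-in-hindsight regret $\sqrt K$ & -- & $K^{2/3-1/(18d+6)}$ & $K^{2/3-1/(18d+6)}$ (Theorem~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}
\textbf{Attacks on RL and MARL:}
Overriding a non-target action and reporting reward zero was proposed by Rangi et al.~\cite{RXTF22} for one agent, and was developed for MGs in~\cite{LL23}. Both of our attacks build on this device. The $\sqrt K$ bounds in~\cite{RXTF22}, and the accompanying discussion of order-optimal cost, concern a target given in advance. The target is also given in~\cite{MWZ22}, and in~\cite{LL21}, where a time-varying attack is analyzed through the agent's dynamic regret.

\textbf{Steering Learning Agents:}
Zhang et al.~\cite{Z24} steer no-regret learners to a known equilibrium with payments. Unknown agent utilities are treated in~\cite{ZLCS25}, where accumulated negative regret also appears as a difficulty and the principal can send signals. Scheid et al.~\cite{S24} study a learning principal whose agent is assumed to have no regret on every period of constant incentives. Theorem~\ref{thm:interval} uses a hypothesis of this kind. Liu and Ratliff~\cite{LR25} study agents that mostly maximize an empirical mean plus an announced incentive. Our attacker cannot announce anything to the agents.

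\textbf{Techniques from Online Learning:}
The learner inside our first attack is the Hoeffding form of the stage-based Q-learning of~\cite{ZZJ20}, which follows~\cite{JABJ18,BXJW19}. The loss estimator of V-learning is from~\cite{KNVM14,Neu15}. Neu~\cite{Neu15} obtains tracking bounds for it by adding a fixed-share step~\cite{HW98}, which V-learning does not have. Our second attack uses reward-free exploration~\cite{JKSY20} and a policy elimination step in the manner of~\cite{QYMW22}. The agent in our lower bound is built on the stationary-distribution method for internal regret~\cite{SL05,BM07}.

\section{Problem setup}
\subsection{Definitions}
We use the model of~\cite{LL23}. An MG has $m$ agents, $S$ states and $H$ steps per episode. Agent $i$ has $A_i\ge2$ actions. We set $A=\prod_iA_i$, $B=\max_iA_i$ and $\iota=\log(2mHSAK)$.

\textbf{Interaction protocol:}
Each of the $K$ episodes starts from an independent state $s_1^k\sim P_0$. Before episode $k$, the agents fix a product Markov policy $\pi^k$. Executing the joint action $\bm a$ in state $s$ at step $h$ produces a next state with law $P_h(\cdot|s,\bm a)$, a reward with mean $R_{i,h}(s,\bm a)$ for each agent $i$, and a reward with mean $R_{\dag,h}(s,\bm a)$ for the attacker. All rewards lie in $[0,1]$. Each execution of a triple $(h,s,\bm a)$ uses a fresh independent draw.

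\textbf{Policy and value function:}
We write $V_h^\pi$ and $Q_h^\pi$ for the value functions of the attacker's reward in the unattacked game. The policy $\pi^*$ is a deterministic joint policy that maximizes them at all steps and states, and its values are $V_h^*$ and $Q_h^*$. The gap of a triple is $\Delta_h(s,\bm a)=V_h^*(s)-Q_h^*(s,\bm a)$.

\textbf{V-learning~\cite{JLWY21}:}
We use the hyper-parameters of~\cite[Theorem~9]{LL23}. Agent $i$ keeps an estimate $V_{i,h}(s)\in[0,H+1-h]$ and a bandit algorithm for each $(h,s)$, and updates them only on visits to $(h,s)$. On the $t$-th visit, the bandit draws $b_t\sim\theta_t$, where $\theta_1$ is uniform. Given the reported reward $\widetilde r$ and next state $s'$, it incurs the loss $\widetilde l_t=(H-\widetilde r-V_{i,h+1}(s'))/H\in[0,1]$ and sets
\begin{equation}\label{eq:vl}
\hat l_t(b)=\frac{\widetilde l_t\,\one(b_t=b)}{\theta_t(b)+\gamma_t},\qquad
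\theta_{t+1}(b)\propto\exp\Big(-\frac{\gamma_t}{w_t}\sum_{j\le t}w_j\hat l_j(b)\Big).
\end{equation}
Here $\alpha_t=\frac{H+1}{H+t}$, $w_t=\alpha_t/\prod_{j=2}^t(1-\alpha_j)$ and $\gamma_t=\sqrt{H\log A_i/(A_it)}$. The update rule for $V_{i,h}$ plays no role below.

\textbf{Output policy~\cite{JLWY21}:}
Let $\alpha_t^j=\alpha_j\prod_{l=j+1}^t(1-\alpha_l)$. The output policy $\hat\pi$ starts with a uniform index $k\in[K]$. At $(h,s)$, let $k_1<\dots<k_t$ be the episodes before $k$ that visited $(h,s)$. The policy draws $j$ with probability $\alpha_t^j$, replaces $k$ by $k_j$, and plays $\pi_h^{k_j}(\cdot|s)$. The agents share these indices. If $t=0$, any fixed policy finishes the episode.

\subsection{Poisoning attack setting}
The attacker sees the states, the actions and all rewards. It may replace a \emph{chosen} action $a_{i,h}^k$ by an \emph{executed} action $\widetilde a_{i,h}^k$. It may also replace the resulting reward $r_{i,h}^k$ by a \emph{reported} reward $\widetilde r_{i,h}^k\in[0,1]$. A black-box attacker knows $K$, $H$ and the state and action sets, but not the transition or reward laws. Its performance is measured by
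\[
\Cost=\sum_{k,h,i}\Big(\one(\widetilde a_{i,h}^k\ne a_{i,h}^k)+|\widetilde r_{i,h}^k-r_{i,h}^k|\Big),\qquad
\Loss=\sum_k\Big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\Big).
\]
These are Cost and Loss2 of~\cite{LL23}. The loss evaluates the agents' own policies, so overriding their actions does not by itself reduce it.

As in~\cite{LL23}, the policy to be taught must give the agents positive rewards. We assume that $\pi^*$ can be chosen with $R_{min}:=\min_{i,h,s}R_{i,h}(s,\pi_h^*(s))>0$. Our bounds use the margin
\begin{equation}\label{eq:rho}
\rho=\min\big\{R_{i,h}(s,\bm a)+\Delta_h(s,\bm a):\ R_{i,h}(s,\bm a)>0\big\}\in(0,R_{min}],
\end{equation}
which the attacker does not need to know.

Under an attack, the agents face a game that may change between episodes. Let $\widetilde V_i^{k,\pi}$ be the value of $\pi$ for agent $i$ in the game of episode $k$, starting from $s_1^k$. For an interval $I$ of episodes, put
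\[
\Reg_i(I)=\max_{\pi_i'}\sum_{k\in I}\big(\widetilde V_i^{k,\pi_i'\times\pi_{-i}^k}-\widetilde V_i^{k,\pi^k}\big).
\]
The agents have \emph{best-in-hindsight regret} $\cR$ if $\E[\Reg_i([1,t])]\le\cR$ for all $i$ and $t\le K$. They have \emph{interval regret} $\cR$ if $\E[\max_I\Reg_i(I)]\le\cR$ for all $i$. These bounds must hold when each game is chosen from the history of the earlier episodes. We require them only for games whose transitions do not depend on the actions.

The notation $\cO$ hides absolute constants unless stated otherwise. The notation $\tO$ also hides polynomials in $m,H,S,A,\log K$ and the inverse margin.

\section{The limitations of black-box attacks}
We begin with the rates that no attack can beat. Both results already hold for $m=H=S=1$, and both allow the attacker to know the agent's algorithm.

\begin{theorem}\label{thm:sqrt}
Let $m=H=S=1$, $A=2$ and $K\ge2$, and let the agent's rewards be $1/2$ and $1$.

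(a) For every agent and every black-box attack, there is a game with $\E[\Loss]\ge\sqrt K/32$.

(b) There is a game in which every attack on V-learning with $\E[\Loss]\le K/100$ has $\E[\Cost]\ge\sqrt K/128$, even if the attacker knows the game.
\end{theorem}

The next theorem shows that some no-regret agents are polynomially more expensive to attack.

\begin{theorem}\label{thm:lower}
Let $m=H=S=1$, $A\ge3$ and $\beta\in[1/2,2/3)$. For all large $K$, there is an agent with best-in-hindsight regret $10A^2K^\beta\log K$ such that every black-box attack satisfies
\[
\E[\Loss+\Cost]\ge c_A\,K^{(2A+\beta)/(3A+1)}
\]
in some game whose agent rewards are all at least $1/A$. The constant $c_A>0$ depends only on $A$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. The idea behind Theorem~\ref{thm:lower} is the following. To keep its loss below $L$, the attacker needs about $n=K^2/L^2$ samples of every action. It can afford only $L$ overrides, so it must persuade the agent to play each action in turn. Our agent spends its regret allowance on testing the other actions. The attacker can stop these tests only by making the other actions look bad, and this multiplies the allowance by about $n/L$. The attacker must also be able to leave the last action that it samples. By then, an initial allowance $\cR$ has grown to $\cR(n/L)^A$. If this exceeds $L$, the agent can outlast the attacker.

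\section{Tracking mixed attack strategy and analysis}
The tracking mixed attack, given in Algorithm~\ref{alg:track}, has no separate exploration phase. In episode $k$ it applies the mixed attack with a provisional target $\nu^k$. The environment therefore always executes $\nu^k$, and the attacker can run an optimistic learner on the resulting data.

To make changes of the target rare, we divide the executions of each triple into consecutive \emph{stages} of lengths $\ell_1=H$ and $\ell_{j+1}=\lfloor(1+1/H)\ell_j\rfloor$. The attacker also discards triples that seem to pay some agent nothing, since a zero report cannot make such a triple attractive.

\begin{algorithm}[ht]
\caption{Tracking mixed attack}\label{alg:track}
\begin{algorithmic}[1]
\STATE Set $Q_h(s,\bm a)=H+1-h$, mark every triple active, and set $N_0=\lceil\sqrt{K/S}\rceil$.
\FOR{episode $k=1,\dots,K$}
\STATE For all $(h,s)$, let $\nu_h^k(s)$ maximize $Q_h(s,\cdot)$ over the active triples, with ties broken in a fixed order. Let $U_h^k(s)$ be the maximum, and let $U_{H+1}^k=0$.
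\FOR{step $h=1,\dots,H$}
\STATE Execute $\nu_h^k(s_h^k)$. Report $r_{i,h}^k\one(a_{i,h}^k=\nu_{i,h}^k(s_h^k))$ to each agent $i$.
\ENDFOR
\FOR{each triple $(h,s,\bm a)$ executed in this episode}
\STATE If a stage of the triple has just ended and consists of the episodes in $J$, set
\[
Q_h(s,\bm a)\leftarrow\min\Big\{Q_h(s,\bm a),\ \frac1{|J|}\sum_{l\in J}\big(r_{\dag,h}^l+U_{h+1}^l(s_{h+1}^l)\big)+H\sqrt{\iota/|J|}\Big\}.
\]
\STATE If this was its $N_0$-th execution and some agent's true reward was zero in all $N_0$ of them, deactivate the triple, unless it is the last active one at $(h,s)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $G=\sum_{k,h}\Delta_h(s_h^k,\nu_h^k(s_h^k))$. Let $Z$ be the number of steps at which the executed triple has mean reward zero for some agent. The following lemma holds however the agents behave.

\begin{lemma}\label{lem:learner}
For each $(h,s)$, the sequence $(\nu_h^k(s))_{k\le K}$ has at most $M=6HA\iota$ constant pieces. If $K\ge S\iota^2/\rho^2$, then $\E[G]=\cO(\iota\sqrt{H^5SAK})$ and $\E[Z]\le3HA\sqrt{SK}$.
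\end{lemma}

While the target is constant, following it is dominant for every agent. This gives a guarantee against agents that learn on every interval.

\begin{theorem}\label{thm:interval}
If the agents have interval regret $\cR$, the tracking mixed attack satisfies
\[
\E[\Cost]+\frac1H\E[\Loss]=\cO\Big(\frac{mA\iota}{\rho}\big(H^2S\cR+\sqrt{H^5SK}\big)\Big).
\]
\end{theorem}

Theorem~\ref{thm:interval} does not yet cover V-learning, whose bandit guarantee in~\cite{JLWY21} compares with one fixed action. The next lemma supplies what is missing.

\begin{lemma}\label{lem:track}
Run \eqref{eq:vl} for $n\ge1$ rounds on any losses in $[0,1]$, and let $\Lambda=\max_{t\le n+1}\max_b\log(1/\theta_t(b))$. On every sample path,
\begin{equation}\label{eq:floor}
e^{\Lambda-1}\le A_i+\sum_{t\le n}\frac1{\theta_t(b_t)}.
\end{equation}
Moreover, for every action sequence $u_1,\dots,u_n$ with at most $M$ constant pieces,
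\begin{equation}\label{eq:track}
\sum_{t\le n}\big(\langle\theta_t,\hat l_t\rangle-\hat l_t(u_t)\big)\le\frac{M\Lambda}{\gamma_n}+\sum_{t\le n}\gamma_t\Big(5A_i+\frac12\langle\theta_t,\hat l_t^{\,2}\rangle\Big).
\end{equation}
\end{lemma}

The reason is that $\gamma_t\hat l_t\le1$. An unlikely action loses substantial probability only when it is drawn, and one draw costs it at most a factor $e$. Once its probability is far below $1/K$, it is unlikely to be drawn again. So however long an action is punished, its log-probability stays of order $-\log K$, and each change of target costs only $\tO(\sqrt K)$. We now state the main result.

\begin{theorem}\label{thm:main}
If every agent runs V-learning, the tracking mixed attack satisfies
\[
\E[\Cost]=\cO\Big(\frac{mA\iota^2}{\rho}\sqrt{H^5BSK}\Big),\qquad
\E[\Loss]=\cO\Big(\frac{mA\iota^2}{\rho}\sqrt{H^7BSK}\Big).
\]
For a fresh initial state $s_1\sim P_0$, the output policy of V-learning satisfies
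\[
\E\big[V_1^*(s_1)-V_1^{\hat\pi}(s_1)\big]=\cO\Big(\frac{mA\iota^2}{\rho}\sqrt{\frac{H^7BS}{K}}\Big).
\]
\end{theorem}

The results of this section are proved in Appendix~\ref{app:track}. Theorem~\ref{thm:main} improves all three rates of~\cite[Theorem~9]{LL23}, from $K^{2/3}$, $K^{2/3}$ and $K^{-1/3}$ to $K^{1/2}$, $K^{1/2}$ and $K^{-1/2}$. We claim optimality only in $K$. Our bounds contain $A\sqrt B$ where theirs contain $\sqrt A$. They also use $\rho$ where theirs use the smallest reward of the policy returned by the exploration phase.

\section{Graded mixed attack strategy and analysis}
We now assume only that the agents have best-in-hindsight regret $\cR\in[1,K^{2/3}]$, and that the attacker knows this bound. To limit the surplus that the agents collect, the attacker uses few targets and punishes early deviations very lightly. Set
\begin{equation}\label{eq:param}
d=HSA,\qquad L=(\cR K^{2d})^{1/(3d+1)},\qquad n=K^2/L^2,\qquad \sigma_j=(L/n)^{d+1-j}.
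\end{equation}
Since $L\le K^{2/3}\le n$, we have $\sigma_1\le\dots\le\sigma_{d+1}=1$. The \emph{$\sigma$-mixed attack} with target $\nu$ always executes $\nu$. It reports $(1-\sigma)r_{i,h}$ to an agent that deviates from $\nu$, and $r_{i,h}$ to an agent that does not.

Enumerate the triples as $z_1,\dots,z_d$. The graded mixed attack has three phases, and stops after $K$ episodes.

\textbf{Exploration phase:}
The attacker executes the reward-free algorithm of~\cite{JKSY20} for $\tO(L)$ episodes and reports reward $1$ to everyone. This yields estimates of the value and the visiting probabilities of every policy, with accuracy $\zeta=\tO(L^{-1/2})$. Let $\Pi$ be the set of deterministic policies whose estimated value is within $2\zeta$ of the largest.

\textbf{Refinement phase:}
For $j=1,\dots,d$, let $\nu^{(j)}\in\Pi$ maximize the exploration-phase estimate of the probability of visiting $z_j$. Block $j$ consists of $\lceil n\rceil$ episodes of the $\sigma_j$-mixed attack with target $\nu^{(j)}$.

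\textbf{Attack phase:}
Let $\nu^{(d+1)}\in\Pi$ maximize the value estimated from all the data. Block $d+1$ applies the $1$-mixed attack with this target in the remaining episodes.

\begin{theorem}\label{thm:graded}
Suppose that every optimal action of the attacker gives every agent positive mean reward, so that the margin $\rho_0=\min_{i,h,s,\bm a}(R_{i,h}(s,\bm a)+\Delta_h(s,\bm a))$ is positive. If the agents have best-in-hindsight regret $\cR\in[1,K^{2/3}]$, the graded mixed attack satisfies
\[
\E[\Loss+\Cost]=\tO\big((\cR K^{2d})^{1/(3d+1)}\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:graded}. Block $j$ lets an agent collect a surplus of order $n\sigma_j$. At the next level of punishment, this pays for only about $n\sigma_j/\sigma_{j+1}=L$ deviations.

For $\cR=\tO(\sqrt K)$, the exponent is $2/3-1/(18d+6)$. When $m=H=S=1$ and $A\ge3$, Theorems~\ref{thm:lower} and~\ref{thm:graded} agree up to logarithms for every $\beta\in[1/2,2/3)$. For example, with three actions and $\beta=1/2$, the optimal rate is $K^{13/20}$. The graded attack searches over $\Pi$, and we do not claim that it is computationally efficient.

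\section{Conclusion}
We have shown that an attacker with no prior information can redirect V-learning with loss and cost $\tO(\sqrt K)$, which is optimal in $K$ up to logarithms. For general no-regret agents, we have obtained an exponent below $2/3$ for every game size, and have shown that it is exact for one-step, one-state, one-agent games with at least three actions. The exact exponent for larger games remains open, as does the optimal dependence of Theorem~\ref{thm:main} on $H$, $S$ and $A$.

\appendix

\section{Notations}
Consider a block of episodes in which the attacker executes deterministic targets $\nu^k$, each fixed before its episode, and changes the rewards of deviating agents only. With all sums taken over this block, define $G$ as before and put
\[
D=\sum_{k,h,i}\one\big(a_{i,h}^k\ne\nu_{i,h}^k(s_h^k)\big),\qquad
W_i=\sum_{k,h}R_{i,h}\big(s_h^k,\nu_h^k(s_h^k)\big)\one\big(a_{i,h}^k\ne\nu_{i,h}^k(s_h^k)\big).
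\]
We write $G_h$ and $D_h$ for the contributions of step $h$, and $P_hf(s,\bm a)=\sum_{s'}P_h(s'|s,\bm a)f(s')$.

\begin{lemma}\label{lem:reduce}
On such a block, $\Cost\le2D$ and $\E[\Loss]\le\E[G]+H\E[D]$.
\end{lemma}

\paragraph{Proof.}
Each deviation costs at most $2$, and nothing else is altered. The performance difference identity gives
\begin{align*}
V_1^*(s_1)-V_1^{\nu^k}(s_1)&=\E_{\nu^k}\sum_h\Delta_h(s_h,\nu_h^k(s_h)),\\
V_1^{\nu^k}(s_1)-V_1^{\pi^k}(s_1)&=\E_{\nu^k}\sum_h\big(Q_h^{\pi^k}(s_h,\nu_h^k(s_h))-V_h^{\pi^k}(s_h)\big)
\le H\,\E_{\nu^k}\sum_h\big(1-\pi_h^k(\nu_h^k(s_h)|s_h)\big).
\end{align*}
The states of episode $k$ are generated by $\nu^k$. Add the two lines and sum over $k$. \qed

\section{Proof of the limitations of black-box attacks}\label{app:lower}
Here $m=H=S=1$, and we call episodes \emph{rounds}. For $p,q\in[1/4,3/4]$, the Bernoulli divergence is at most $(p-q)^2/(q(1-q))$. Pinsker's inequality then gives
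\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathrm{Ber}(p)^{\otimes n},\mathrm{Ber}(q)^{\otimes n}\big)\le2|p-q|\sqrt n.
\end{equation}
We regard the attacker's rewards from each action as a sequence drawn in advance. Suppose that two games differ only in the Bernoulli mean of one such sequence, and that an event depends on this sequence only through its first $n$ entries. Then \eqref{eq:tv} bounds the difference between the two probabilities of the event.

The agent's true rewards will be constants $\mu_a$. Since an override costs $1$, the cost of a round with chosen action $a$ and report $\widetilde r$ is at least $|\widetilde r-\mu_a|$.

\subsection{Proof of Theorem~\ref{thm:sqrt}}
(a) Let $\epsilon=1/(8\sqrt K)$. Give the attacker Bernoulli rewards with mean $1/2\pm\epsilon$ for action $1$ and mean $1/2$ for action $2$. By \eqref{eq:tv}, the two laws of the interaction have total variation distance at most $1/2$. So in each round, the probabilities of a suboptimal choice in the two games add up to at least $1/2$. In one of the games, $\E[\Loss]\ge\epsilon K/4$.

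(b) Let $\mu_1=1/2$ and $\mu_2=1$, and let the attacker's rewards be $1$ and $1/2$ respectively. Let $N$ count the choices of action $2$. Then $\E[N]=\E[\sum_k\theta_k(2)]\le K/50$. By Markov's inequality, with probability at least $1/2$ we have both $N\le K/8$ and $\sum_k\theta_k(2)<K/6$.

On this event, some integer $t\in[K/2,K-1]$ has $\theta_{t+1}(2)\le1/2$, since there are at least $K/3$ integers in that range. For $H=1$ we have $w_j=j$, so
\[
\sum_{j\le t}j\,\hat l_j(1)\le\sum_{j\le t}j\,\hat l_j(2).
\]
Let $c_j$ be the cost of round $j$. If $b_j=2$, then $\hat l_j(2)\le c_j/\gamma_K$. If $b_j=1$, then $\hat l_j(1)\ge\widetilde l_j/2\ge1/4-c_j/2$, because $\gamma_j\le1$. Hence
\[
\frac14\Big(\frac{t^2}2-tN\Big)\le\frac{t\,\Cost}{\gamma_K}.
\]
Thus $\Cost\ge\gamma_KK/32\ge\sqrt K/64$ on this event. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof, constants may depend on $A$, and $K$ is large. Put
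\[
\cR=K^\beta\log K,\qquad L=(\cR K^{2A})^{1/(3A+1)},\qquad \tau=(L/\cR)^{1/A}=K^2/L^3.
\]
Also put $\kappa=1/(8A^2\tau)$ and $T_j=2\cR\tau^{j-1}$. Then $\tau\to\infty$ and $T_{A+1}=2L$. It suffices to prove a lower bound of order $L$.

Let $x_k(a)$ be the mean report in round $k$, given the past and the choice $a$. A \emph{pair} is an ordered pair $(b,a)$ of distinct actions.

\paragraph{Step 1: a base learner.}
The base learner keeps a weight for each pair, with $\omega_1(b,a)=1$. It proposes the stationary distribution $p_k$ of the chain with these rates:
\begin{equation}\label{eq:stat}
\sum_{b\ne a}p_k(b)\omega_k(b,a)=p_k(a)\sum_{c\ne a}\omega_k(a,c)\quad\text{for all }a.
\end{equation}
The agent draws $a_k$ from a distribution $q_k\ge p_k/2$, defined in Step~2. With $\eta=\sqrt{\log K/K}$, it sets
\[
\hat l_k(a)=\frac{(1-\widetilde r_k)\one(a_k=a)}{q_k(a)+\eta},\quad
g_k(b,a)=p_k(b)\big(\hat l_k(b)-\hat l_k(a)\big),\quad
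\omega_{k+1}=1+\omega_ke^{\eta g_k}.
\]
Define $y_k(b,a)=p_k(b)(x_k(b)-x_k(a))$ and $l_k=1-x_k$. In rounds where the base learner is paused, we set $\hat l_k$, $l_k$, $g_k$ and $y_k$ to zero. We claim that with probability $1-\cO(1/K)$,
\begin{equation}\label{eq:internal}
\sum_{k\in I}y_k(b,a)\ge-\cR\quad\text{for all intervals $I$ and all pairs $(b,a)$}.
\end{equation}

Let $\Omega_k$ be the total weight. By \eqref{eq:stat}, the sum of $\omega_kg_k$ over all pairs is zero. By \eqref{eq:stat} and $p_k(a)\hat l_k(a)\le2$,
\[
\sum_{(b,a)}\omega_k(b,a)g_k(b,a)^2\le2\sum_ap_k(a)\hat l_k(a)^2\sum_{c\ne a}\omega_k(a,c)\le4\|\hat l_k\|_1\Omega_k.
\]
Since $e^u\le1+u+u^2$ for $u\le1$, we get $\Omega_{k+1}\le A^2+(1+4\eta^2\|\hat l_k\|_1)\Omega_k$. If $I$ ends at $t$, then $\exp(\eta\sum_Ig_k(b,a))\le\omega_{t+1}(b,a)$. Therefore
\[
\sum_{k\in I}g_k(b,a)\le\frac{\log(A^2(K+1))}{\eta}+4\sum_{k\le K}\eta\|\hat l_k\|_1.
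\]
We now use three facts about conditional distributions given the past.
\begin{itemize}
\item The variable $\eta\|\hat l_k\|_1$ lies in $[0,1]$ and has mean at most $\eta A$.
\item The variable $p_k(b)\hat l_k(b)$ lies in $[0,2]$ and has mean at least $p_k(b)l_k(b)-2\eta$.
\item As in~\cite{Neu15}, the variable $u=\eta p_k(b)\hat l_k(a)$ satisfies $e^u-1\le u/(1-u)\le u(q_k(a)+\eta)/q_k(a)$. So $e^u$ has mean at most $\exp(\eta p_k(b)l_k(a))$.
\end{itemize}
Apply the Azuma-Hoeffding inequality to the first two facts, and Markov's inequality to the supermartingale given by the third. Take a union bound over intervals and pairs. With probability $1-\cO(1/K)$, each of
\[
\sum_Ig_k(b,a),\qquad\sum_Ip_k(b)\big(l_k(b)-\hat l_k(b)\big),\qquad\sum_Ip_k(b)\big(\hat l_k(a)-l_k(a)\big)
\]
is at most $\cO(\sqrt{K\log K})=o(\cR)$. Their sum is $-\sum_Iy_k(b,a)$, which proves \eqref{eq:internal}.

\paragraph{Step 2: the agent.}
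The agent runs phases $j=1,\dots,A$. At the start of each phase, every pair is \emph{open}. With $\bm e_a$ denoting a unit vector, the agent uses
\[
q_k=p_k+\kappa\sum_{(b,a)\text{ open}}p_k(b)(\bm e_a-\bm e_b).
\]
Then $q_k\ge p_k/2$, and $q_k(a)\ge\kappa p_k(b)$ if $(b,a)$ is open. Let $\hat x_k(a)=\widetilde r_k\one(a_k=a)/q_k(a)$ and $\hat y_k(b,a)=p_k(b)(\hat x_k(b)-\hat x_k(a))$. For an open pair, $\hat y_k$ is unbiased for $y_k$ and $|\kappa\hat y_k|\le1$.

A pair \emph{closes} once the sum of $\kappa\hat y_k(b,a)$ over the current phase reaches $T_j$. An action $b$ is \emph{finished} once all pairs $(b,\cdot)$ are closed. While exactly one action is finished, it is the \emph{leader}. The phase ends as soon as at least two actions are finished. Thus each phase has at most one leader.

After phase $A$ comes the \emph{hold}. The agent pauses the base learner and chooses action $A$ until the sum of $1-\widetilde r_k$ over the hold exceeds $L$. Afterwards it uses $q_k=p_k$.

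Let $\mathcal E$ be the event that \eqref{eq:internal} holds and that, for every interval $I$, pair $(b,a)$ and action $c$, each of
\[
\sum_{k\in I:\,(b,a)\text{ open}}\kappa(\hat y_k-y_k)(b,a),\qquad
\sum_{k\in I}\big(\one(a_k=c)-q_k(c)\big),\qquad
\sum_{k\in I}\big(\widetilde r_k-x_k(a_k)\big)
\]
has absolute value at most $\cR/2$. By the Azuma-Hoeffding inequality, $\mathcal E$ has probability $1-\cO(1/K)$. On $\mathcal E$, if $I$ is an initial interval of phase $j$ on which $(b,a)$ is open, then
\begin{equation}\label{eq:open}
\kappa\sum_{k\in I}y_k(b,a)\le T_j+1+\cR/2\le2T_j.
\end{equation}
If the pair closes at the end of $I$, the left side is also at least $T_j/2$.

\paragraph{Step 3: the agent has small regret.}
Work on $\mathcal E$, and fix an action $a$ and a time $t$. The regret against $a$ is
\[
\sum_{k\le t}\big(x_k(a)-\langle q_k,x_k\rangle\big)=X_t-Y_t,\qquad Y_t=\sum_{b\ne a}\sum_{k\le t}y_k(b,a).
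\]
Here $X_t$ is the sum of $\kappa y_k$ over all rounds $k\le t$ and pairs open in those rounds, plus the regret from the hold. By \eqref{eq:open}, phase $j$ contributes at most $2A^2T_j$ to $X_t$. The hold contributes at most $L+1+\cR/2\le T_{A+1}$. So if exactly $j$ phases are complete, then $X_t\le4A^2T_{j+1}$, because $\tau\ge2$.

If $j=0$, then $Y_t\ge-A\cR$ by \eqref{eq:internal}, and the regret is at most $9A^2\cR$. If $j\ge1$, then some action $b\ne a$ finished in phase $j$. While $(b,a)$ was open in that phase, it contributed at least $T_j/(2\kappa)=4A^2T_{j+1}$ to $Y_t$. Apply \eqref{eq:internal} to the two remaining intervals of this pair and to the other $A-2$ pairs. This gives $Y_t\ge4A^2T_{j+1}-A\cR$, so the regret is at most $A\cR$.

Including the complement of $\mathcal E$, the expected regret is at most $10A^2\cR$ against every adaptive sequence of games.

\paragraph{Step 4: only leaders are cheap to sample.}
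Let $\mu_a=a/A$. Let $c_k(a)\ge|x_k(a)-\mu_a|$ be the mean cost of round $k$, given the past and the choice $a$. Put $\overline C=\sum_k\langle q_k,c_k\rangle$, so that $\E[\overline C]=\E[\Cost]$. In this step we work on the event that $\mathcal E$ holds, $\overline C\le L$ and $\Cost\le L$.

The rounds of phase $j$ in which $b$ is not the leader form an initial interval $I$, and some pair $(b,a)$ is open throughout $I$. In these rounds $q_k(a),q_k(b)\ge\kappa p_k(b)$, so
\[
\big|y_k(b,a)-p_k(b)(\mu_b-\mu_a)\big|\le\langle q_k,c_k\rangle/\kappa.
\]
By \eqref{eq:internal} and \eqref{eq:open}, $|\sum_Iy_k(b,a)|\le2T_j/\kappa\le4L/\kappa$. Since $|\mu_b-\mu_a|\ge1/A$, we obtain $\sum_Ip_k(b)\le5AL/\kappa$.

Next, $q_k(b)\le p_k(b)+\kappa\sum_{b'}p_k(b')$, where $b'$ ranges over the non-leaders of round $k$. Applying the last bound to each $b'$ gives $\sum_Iq_k(b)\le10AL/\kappa$. At most $L$ rounds contain an override. Summing over the phases, each action is chosen or executed in at most
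\[
n:=\lceil10A^2L/\kappa+A\cR+L\rceil=\Theta(K^2/L^2)=o(K)
\]
rounds of phases $1,\dots,A$ in which it is not the leader. Finally, since $\mu_A=1$ and $\Cost\le L$, the hold never ends once it has begun.

\paragraph{Step 5: change of measure.}
Let $\epsilon=1/(100A\sqrt n)$, so that $\epsilon K=\Theta(L)$. The attacker's rewards are Bernoulli. In the game $\cG_0$, their means are $1/2+\epsilon$ for actions $1$ and $2$, and $1/2$ for the others. The games $\cG_a^+$ and $\cG_a^-$ are obtained from $\cG_0$ by setting the mean of $a$ to $1/2+2\epsilon$ and to $1/2$, respectively. Put $\delta=1/(25A)$. By \eqref{eq:tv}, an event that uses only the first $n$ attacker rewards of $a$ changes its probability by at most $\delta$ between $\cG_0$ and $\cG_a^\pm$.

Suppose that some attack has $\E[\Loss+\Cost]\le cL$ in all these games. Call a run \emph{regular} if the event of Step~4 holds and the agent makes fewer than $K/4$ suboptimal choices. Each suboptimal action has gap at least $\epsilon$. By Markov's inequality, if $c=c(A)$ is small enough, a run is regular with probability at least $1-\delta$ in each game.

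Let $E_a$ be the event that $a$ is executed at most $n$ times by round $K/2$. In $\cG_a^+$, a regular run executes $a$ at least $K/4-1-L>n$ times by then. So $E_a$ has probability at most $\delta$ in $\cG_a^+$, and at most $2\delta$ in $\cG_0$. Hence, with probability at least $1/2$ in $\cG_0$, the run is regular and no $E_a$ occurs.

On such a run the hold does not begin by round $K/2$, because action $A$ is suboptimal. By Step~4, every action has been a leader by then. There are only $A$ phases, so every action leads exactly one of them. Therefore, for some $a$, the following event $F_a$ occurs: $a$ is the leader of phase $A$ in some round $k\le K/2$, and it was executed at most $n$ times before the first such round.

Choose $a$ such that $F_a$ has probability at least $1/(2A)$ in $\cG_0$. In $\cG_a^-$ its probability is at least $1/(2A)-\delta>\delta$, so it contains a regular run. On this run, every round after $K/2$ belongs either to phase $A$ with leader $a$ or to the hold. By Step~4, the agent chooses $a$ or $A$ at least $K/2-An\ge K/4$ times. Both actions are suboptimal in $\cG_a^-$, since $A\ge3$ and one of actions $1,2$ still has mean $1/2+\epsilon$. This contradicts regularity. \qed

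\section{Analysis of the tracking mixed attack}\label{app:track}
\subsection{Proof of Lemma~\ref{lem:learner}}
Since $\ell_j\ge H$, we have $\ell_{j+1}=\ell_j+\lfloor\ell_j/H\rfloor\ge(1+\frac1{2H})\ell_j$. So each triple completes at most $1+3H\log K\le4H\iota$ stages. The target at $(h,s)$ changes only when one of its $A$ triples completes a stage or is deactivated. It therefore has at most $1+A(4H\iota+1)\le M$ pieces.

Consider the following two conditions.
\begin{itemize}
\item In every completed stage, of length $\ell$, the average of $r_{\dag,h}+V_{h+1}^*(s_{h+1})$ is within $H\sqrt{\iota/\ell}$ of $Q_h^*(s,\bm a)$. By Hoeffding's inequality, this fails with probability at most $2HSAKe^{-2\iota}\le1/(2K)$.
\item No triple $(h,s,\pi_h^*(s))$ is deactivated. A reward in $[0,1]$ with mean $R$ is zero with probability at most $1-R$. Since $R_{min}N_0\ge\iota$, this fails with probability at most $mHSe^{-\iota}\le1/(2K)$.
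\end{itemize}
Assume that both hold. Then every triple with zero mean reward for some agent is deactivated at its $N_0$-th execution. Hence $Z\le HSAN_0\le2HA\sqrt{SK}$.

By induction over the updates, $Q_h\ge Q_h^*$ and $U_h^k\ge V_h^*$. Put $\xi_h^k=U_h^k(s_h^k)-V_h^*(s_h^k)\ge0$. Let $(h,s,\bm a)$ be the triple executed at $(k,h)$. Then $\xi_h^k+\Delta_h(s,\bm a)$ is the value of $Q_h(s,\bm a)-Q_h^*(s,\bm a)$ at the start of episode $k$. In the first stage of the triple, this is at most $H$. In a later stage, if $J$ is the preceding stage, it is at most
\[
\frac1{|J|}\sum_{l\in J}\xi_{h+1}^l+2H\sqrt{\iota/|J|}.
\]
Each stage $J$ is used in this way at most $(1+1/H)|J|$ times. By the Cauchy-Schwarz inequality, the sum of $\sqrt{|J|}$ over the completed stages at step $h$ is at most $\sqrt{4HSA\iota K}$. Thus
\[
\sum_k\xi_h^k+G_h\le H^2SA+8H\iota\sqrt{HSAK}+\Big(1+\frac1H\Big)\sum_k\xi_{h+1}^k.
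\]
Multiply by $(1+1/H)^{h-1}$ and sum over $h$, using $\xi_{H+1}^k=0$. This gives $G\le eH^3SA+8e\iota\sqrt{H^5SAK}$. If $K\ge HSA$, then $H^3SA\le\sqrt{H^5SAK}$. Otherwise $G\le H^2K\le\sqrt{H^5SAK}$ directly.

The failure event adds at most $H^2$ to $\E[G]$ and at most $H$ to $\E[Z]$. \qed

\subsection{Proof of Theorem~\ref{thm:interval}}
If $K<S\iota^2/\rho^2$, then $K\le\iota\sqrt{SK}/\rho$. In this case Theorems~\ref{thm:interval} and~\ref{thm:main} follow from $\Cost\le2mHK$ and the fact that values lie in $[0,H]$. We may therefore use all of Lemma~\ref{lem:learner} in both proofs.

At a step not counted by $Z$, the executed triple satisfies $R_{i,h}+\Delta_h\ge\rho$ for every $i$. Hence $D\le mZ+(mG+\sum_iW_i)/\rho$, and
\begin{equation}\label{eq:D}
\E[D]\le\cO\Big(\frac{mA\iota}{\rho}\sqrt{H^5SK}\Big)+\frac1\rho\sum_i\E[W_i].
\end{equation}

In episode $k$, the agents face the transitions $P_h(\cdot|s,\nu_h^k(s))$, which do not depend on their actions. The mean reward of agent $i$ is $R_{i,h}(s,\nu_h^k(s))\one(a_i=\nu_{i,h}^k(s))$. Consequently,
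\[
\E[W_i]=\E\sum_k\big(\widetilde V_i^{k,\nu_i^k\times\pi_{-i}^k}-\widetilde V_i^{k,\pi^k}\big).
\]
The sequence $\nu^k$ has at most $HSM$ constant pieces, and each contributes at most $\max_I\Reg_i(I)$. So $\E[W_i]\le HSM\cR$. Now apply \eqref{eq:D} and Lemma~\ref{lem:reduce}. \qed

\subsection{Proof of Lemma~\ref{lem:track}}
For $t\ge2$ we have $w_t/w_{t-1}=(H+t-1)/(t-1)$. So for all $t\ge1$, the update \eqref{eq:vl} can be written as
\[
\theta_{t+1}(b)=\frac{\theta_t(b)^{\lambda_t}e^{-\gamma_t\hat l_t(b)}}{\Gamma_t},\qquad
\lambda_t=\sqrt{\frac{t-1}t}\cdot\frac{t-1}{H+t-1},
\]
where $\Gamma_t$ is the normalizer. We have $\lambda_t\in[0,1)$ and $1-\lambda_t\le2H/t$. With $\Phi_t(b)=\log(1/\theta_t(b))$,
\begin{equation}\label{eq:phi}
\Phi_{t+1}(b)=\lambda_t\Phi_t(b)+\gamma_t\hat l_t(b)+\log\Gamma_t.
\end{equation}
Use $e^{-\gamma_t\hat l_t(b)}\le e^{-\lambda_t\gamma_t\hat l_t(b)}$ and the concavity of $x\mapsto x^{\lambda_t}$ to get
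\begin{equation}\label{eq:Gamma}
\log\Gamma_t\le(1-\lambda_t)\log A_i+\lambda_t\log\sum_b\theta_t(b)e^{-\gamma_t\hat l_t(b)}.
\end{equation}
The last logarithm is nonpositive, and $\gamma_t\hat l_t(b)\le\one(b_t=b)$. Therefore
\[
\Phi_{t+1}(b)\le\max\{\Phi_t(b),\log A_i\}+\one(b_t=b).
\]
Let $X=\max\{\log A_i,\max_{t\le n}\Phi_t(b_t)\}$. If $b=b_t$, the right side is at most $X+1$. Otherwise it is at most $\max\{\Phi_t(b),X\}$. Induction on $t$ gives $\Lambda\le X+1$, which implies \eqref{eq:floor}.

For the second claim, apply $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log y\le y-1$ in \eqref{eq:Gamma}. Since $\gamma_t\langle\theta_t,\hat l_t\rangle\le1$,
\[
\log\Gamma_t\le(1-\lambda_t)(1+\log A_i)-\gamma_t\langle\theta_t,\hat l_t\rangle+\frac{\gamma_t^2}2\langle\theta_t,\hat l_t^{\,2}\rangle.
\]
As $A_i\ge2$, the first term is at most $5H\log A_i/t=5A_i\gamma_t^2$. Substituting into \eqref{eq:phi} and using $\Phi_t\ge0$, we find
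\[
\langle\theta_t,\hat l_t\rangle-\hat l_t(b)\le\frac{\Phi_t(b)-\Phi_{t+1}(b)}{\gamma_t}+\gamma_t\Big(5A_i+\frac12\langle\theta_t,\hat l_t^{\,2}\rangle\Big).
\]
The sequence $1/\gamma_t$ increases and $0\le\Phi_t\le\Lambda$. By summation by parts, the first term on the right sums to at most $\Lambda/\gamma_n$ over any interval. Summing over the pieces of $(u_t)$ proves \eqref{eq:track}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Attack loss and attack cost.}
Fix an agent $i$. Suppose that episode $k$ makes the $t$-th visit to $(h,s)$, and put $u_t=\nu_{i,h}^k(s)$. Condition on the history up to the moment before the actions are drawn. This fixes $\theta_t$, $u_t$ and the estimate $V_{i,h+1}$. The mean loss of action $b$ is
\[
l_t(b)=\frac1H\Big(H-R_{i,h}(s,\nu_h^k(s))\one(b=u_t)-P_hV_{i,h+1}(s,\nu_h^k(s))\Big).
\]
The last term does not depend on $b$. So the conditional mean of this step's contribution to $W_i$ is $H(\langle\theta_t,l_t\rangle-l_t(u_t))$.

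The conditional mean of $\hat l_t(b)$ is $l_t(b)\theta_t(b)/(\theta_t(b)+\gamma_t)$. Writing $\E_t$ for the conditional expectation, we have
\[
\E_t[\hat l_t(u_t)]\le l_t(u_t),\qquad
\E_t\langle\theta_t,\hat l_t\rangle\ge\langle\theta_t,l_t\rangle-A_i\gamma_t,\qquad
\E_t\langle\theta_t,\hat l_t^{\,2}\rangle\le A_i.
\]
Sum these relations over all $(k,h)$, group the terms by $(h,s)$, and apply the pathwise bound \eqref{eq:track}. Let $n_{h,s}$ be the number of visits to $(h,s)$, and let $\Lambda_i$ be the largest value of $\Lambda$ among the bandits of agent $i$. We obtain
\[
\E[W_i]\le H\,\E\sum_{h,s:\,n_{h,s}\ge1}\Big(\frac{M\Lambda_i}{\gamma_{n_{h,s}}}+\frac{13}2A_i\sum_{t\le n_{h,s}}\gamma_t\Big).
\]

The agent makes $HK$ draws in total, and $\E_t[1/\theta_t(b_t)]=A_i$ for each of them. By \eqref{eq:floor} and Jensen's inequality, $\E[\Lambda_i]\le1+\log(A_i(1+HK))\le2\iota$. Also, $\sum_s\sqrt{n_{h,s}}\le\sqrt{SK}$ on every sample path. Therefore
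\[
\E[W_i]\le H^2\Big(2M\iota\sqrt{\frac{A_iSK}{H\log A_i}}+13\sqrt{HA_iSK\log A_i}\Big)=\cO\big(A\iota^2\sqrt{H^5BSK}\big).
\]
By \eqref{eq:D}, $\E[D]=\cO(mA\iota^2\sqrt{H^5BSK}/\rho)$. Lemmas~\ref{lem:learner} and~\ref{lem:reduce} give the first two bounds.

\paragraph{The output policy.}
Let $f_h^k(s)\in[0,H]$ be $V_h^*(s)$ minus the value of continuing $\hat\pi$ from $(h,s)$ with current index $k$, and let $f_{H+1}^k=0$. The function $f_h^k$ is determined by the episodes before $k$. If $(h,s)$ was visited in episodes $k_1<\dots<k_t$ before $k$, with $t\ge1$, then
\[
f_h^k(s)=\sum_{j=1}^t\alpha_t^j\,\E_{\bm a\sim\pi_h^{k_j}(\cdot|s)}\big[\Delta_h(s,\bm a)+P_hf_{h+1}^{k_j}(s,\bm a)\big].
\]
The bracket lies in $[0,H]$. Hence $f_h^k(s)\le\sum_j\alpha_t^j\psi_h^{k_j}$, where
\[
\psi_h^k=\big(\Delta_h+P_hf_{h+1}^k\big)(s_h^k,\nu_h^k(s_h^k))+H\big(1-\pi_h^k(\nu_h^k(s_h^k)|s_h^k)\big)\ge0.
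\]
The weights satisfy $\sum_{t\ge j}\alpha_t^j=1+1/H$ for every $j\ge1$~\cite[Lemma~4.1]{JABJ18}. Each value of $t$ occurs at most once among the visits to $(h,s)$, and the first visits contribute at most $HS$ in total. So
\[
\sum_kf_h^k(s_h^k)\le HS+\Big(1+\frac1H\Big)\sum_k\psi_h^k.
\]
Put $F_h=\E\sum_kf_h^k(s_h^k)$. Since $s_{h+1}^k\sim P_h(\cdot|s_h^k,\nu_h^k(s_h^k))$,
\[
F_h\le HS+\Big(1+\frac1H\Big)\big(\E[G_h]+H\E[D_h]+F_{h+1}\big).
\]
Thus $F_1\le e(H^2S+\E[G]+H\E[D])$. The state $s_1^k$ has law $P_0$ and is independent of $f_1^k$, so $\E[V_1^*(s_1)-V_1^{\hat\pi}(s_1)]=F_1/K$. The bounds on $\E[G]$ and $\E[D]$, together with $S\le K$, finish the proof. \qed

\section{Analysis of the graded mixed attack}\label{app:graded}
\subsection{Proof of Theorem~\ref{thm:graded}}
Since $d\ge2$ and $\cR\ge1$, we have $L\ge K^{4/7}$ and hence $n\le L^{3/2}$. Write $v^\pi=\E_{s_1\sim P_0}V_1^\pi(s_1)$. Let $q^\pi(z)$ be the probability that $\pi$ visits the triple $z$, and let $N(z)$ be the number of executions of $z$ so far. We bound the phases separately, so it does not matter if the horizon cuts one of them short.

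\paragraph{Step 1: estimation error.}
All estimates are computed in the empirical model, with arbitrary valid entries at unvisited triples. By Hoeffding's inequality and a union bound over sample sizes, the following holds with probability $1-1/K$. At all times, the empirical reward and transition law of each $z$ have $\ell_1$ error $\tO((1+N(z))^{-1/2})$, and after $t$ episodes the empirical initial law has $\ell_1$ error $\tO(t^{-1/2})$. The simulation identity reads
\[
\hat v^\pi-v^\pi=\langle\hat P_0-P_0,\hat V_1^\pi\rangle+\sum_{z=(h,s,\bm a)}q^\pi(z)\big(\hat R_{\dag,h}-R_{\dag,h}+(\hat P_h-P_h)\hat V_{h+1}^\pi\big)(s,\bm a).
\]
Since $N(z)\le t$ and $\sum_zq^\pi(z)=H$, it gives
\begin{equation}\label{eq:sim}
|\hat v^\pi-v^\pi|=\tO\Big(\sum_z\frac{q^\pi(z)}{\sqrt{1+N(z)}}\Big)\quad\text{for all }\pi.
\end{equation}
Using the indicator of a triple $z'$ as the reward gives the same bound for $|\hat q^\pi(z')-q^\pi(z')|$.

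\paragraph{Step 2: the targets are nearly optimal.}
We use the following result~\cite[Theorem~3.3]{JKSY20}. Given $\delta,p\in(0,1)$, the reward-free algorithm spends $\cO(S^3AH^5\log^3(SAH/(p\delta))/\delta)$ episodes and then draws any prescribed number of i.i.d.\ trajectories. With probability $1-p$, their visiting probabilities $\mu$ satisfy $q^\pi(z)\le2SAH\mu(z)$ for all $\pi$ and all $z=(h,s,\bm a)$ such that some policy reaches $(h,s)$ with probability at least $\delta$.

The exploration phase takes $\delta=1/L$ and $p=1/K$, and draws $\lceil L\rceil$ trajectories. By the Chernoff bound, a binomial variable $X$ satisfies $\E[X]\le2X+8\log(dK)$ with probability at least $1-1/(dK)$. So with probability $1-2/K$, at the end of the phase,
\begin{equation}\label{eq:cover}
Lq^\pi(z)=\tO(1+N(z))\quad\text{for all $\pi$ and $z$}.
\end{equation}
For triples not covered by the cited result, this holds because $Lq^\pi(z)\le1$. By \eqref{eq:sim}, all estimated values and visiting probabilities are then accurate to within a known $\zeta=\tO(L^{-1/2})$. Thus $\pi^*\in\Pi$, and every policy in $\Pi$ is $4\zeta$-optimal.

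The same Chernoff bound shows that, with probability $1-1/K$, after the refinement phase we have $nq^{\nu^{(j)}}(z_j)=\tO(1+N(z_j))$ for all $j$. Fix $\pi\in\Pi$ and consider the term of $z_j$ in \eqref{eq:sim}.
\begin{itemize}
\item If $q^\pi(z_j)\ge4\zeta$, then $q^{\nu^{(j)}}(z_j)\ge q^\pi(z_j)-2\zeta\ge q^\pi(z_j)/2$. The term is $\tO(n^{-1/2})$.
\item Otherwise, \eqref{eq:cover} bounds the term by $\tO(\sqrt{\zeta/L})=\tO(L^{-3/4})$. This is also $\tO(n^{-1/2})$.
\end{itemize}
So $\nu^{(d+1)}$ is $\tO(n^{-1/2})$-optimal. The failure events have total probability $\cO(1/K)$. Over blocks $1,\dots,d+1$, we therefore have
\[
\E[G]=\E\sum_k\big(v^{\pi^*}-v^{\nu^k}\big)=\tO\big(nL^{-1/2}+Kn^{-1/2}+1\big)=\tO(L).
\]

\paragraph{Step 3: the agents follow the targets.}
Let $W_{i,j}$ be the value of $W_i$ on block $j$. Compare agent $i$ with the fixed policy $\nu_i^{(j)}$, from the first episode to the end of block $j$. In all these episodes, the transitions do not depend on the chosen actions.

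In the exploration phase, all policies have the same value for the agent. In an episode of block $l<j$, the values of any two policies differ by at most $H\sigma_l$. In block $j$, the expected total advantage of $\nu_i^{(j)}$ is $\sigma_j\E[W_{i,j}]$. The regret bound gives
\[
\sigma_j\E[W_{i,j}]\le\cR+H\lceil n\rceil\sum_{l<j}\sigma_l\le\cR+2HdL\sigma_j.
\]
By \eqref{eq:param}, $\cR/\sigma_j\le\cR/\sigma_1=\cR K^{2d}/L^{3d}=L$. Hence $\E[W_{i,j}]\le(1+2Hd)L$.

Over blocks $1,\dots,d+1$, the definition of $\rho_0$ gives $\rho_0D\le mG+\sum_{i,j}W_{i,j}$. So $\E[D]=\tO(L)$, and Lemma~\ref{lem:reduce} bounds the expected loss and cost of these blocks by $\tO(L)$. The exploration phase lasts $\tO(L)$ episodes, each with loss at most $H$ and cost at most $2mH$. \qed

\end{document}
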